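# SIMULATED ANNEALING WITH A FIXED SCHEDULE ATTAINS THE LAI–ROBBINS BOUND

Claude

*Autonomous unpublished manuscript*

An annealing rule for the stochastic multi-armed bandit keeps one reward estimate per arm, and selects arms using only these estimates and a temperature schedule fixed in advance. Its selection takes no account of uncertainty, and published logarithmic regret bounds for such rules require knowledge of the gap between the arms. We show that an annealing rule which knows neither the gaps nor the horizon attains the Lai–Robbins bound on every Bernoulli bandit. Its estimates use stepsizes slightly larger than those of the sample mean, such as $(1+\log n)/n$. With stepsizes of order $1/n$, no monotone annealing rule attains the bound, even for two arms. The positive result follows from a sufficient condition on cooling schedules, whose time-averaged form is necessary for monotone rules. We then determine the optimal small-gap regret of ordinary Boltzmann exploration, over all schedules and all consistent estimates. It is an integral of the log-partition function. This equals the Lai–Robbins value for two arms, and exceeds it by a factor of up to order $K$ for $K$ arms.

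**Key words** : Multi-armed bandits; simulated annealing; Boltzmann exploration; stochastic approximation.

## 1. INTRODUCTION

Abdulla and Bhatnagar [1] used a variant of simulated annealing to build bandit algorithms whose stepsizes are fixed in advance and do not depend on the horizon $T$. Their algorithm SAMWMIX improves the $O(\log^2T)$ regret of SOFTMIX [6] to $O(\log T)$, but takes a lower bound on the gap as input. Its 'blind' version needs no such input and has regret $O(\log^{1+2\alpha}T)$. This raises the question of how much an algorithm must lose when its exploration is scheduled blindly. We show that, to leading order, it need lose nothing.

We work with the simplest algorithms of this kind (cf. [20, Chapter 2]). When arm $i$ is played for the $n$-th time and returns $X_{i,n}$, its estimate is updated as

$$Q_{i,n}=Q_{i,n-1}+\alpha_n(X_{i,n}-Q_{i,n-1}),\qquad Q_{i,0}=1. \tag{1}$$

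The choice $\alpha_n=1/n$ gives the sample mean. Let $Q(t)$ be the vector of estimates before step $t$, and $Q^*(t)$ its largest entry. An arm attaining $Q^*(t)$ is a *leader*.

An *annealing rule* plays arm $i$ with probability $\phi^i_t(Q(t))$, where the functions $\phi_t^i$ are fixed in advance. The number of plays of an arm thus enters only through the averaging in (1). The standard example is Boltzmann exploration with inverse temperatures $\beta_t$:

$$\phi_t^i(q)=s_i(\beta_tq),\qquad s_i(q)=\frac{e^{q_i}}{\sum_le^{q_l}}. \tag{2}$$

### 1.1 *Bandits and the Lai–Robbins Bound*

There are $K\ge2$ arms. All rewards are independent and lie in $[0,1]$. Those of arm $i$ have a common law with mean $\mu_i\in(0,1)$. As in [1], the best arm is unique. Unless stated otherwise, $\mu_1>\mu_2\ge\dots\ge\mu_K$. Put $\Delta_i=\mu_1-\mu_i$. If $N_i(T)$ counts the plays of arm $i$ in $T$ steps, the regret is $R_T=\sum_i\Delta_iEN_i(T)$.

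Let $d(x,y)$ be the Kullback–Leibler divergence between Bernoulli laws, and put $d_+(x,y)=d(x,y)\mathbf 1\{x<y\}$. A rule is *uniformly good* if $R_T=o(T^a)$ for every $a>0$ on every Bernoulli instance. Lai and Robbins [16, Theorem 2] proved that such a rule satisfies, on every Bernoulli instance and for every suboptimal arm $i$ and $\eta>0$,

$$P\left(N_i(T)\ge\frac{(1-\eta)\log T}{d(\mu_i,\mu_1)}\right)\to1. \tag{3}$$

In particular, it almost surely plays every arm infinitely often. A rule *attains the Lai–Robbins bound* if, on every Bernoulli instance and for every suboptimal $i$,

$$\limsup_{T\to\infty}\frac{EN_i(T)}{\log T}\le\frac1{d(\mu_i,\mu_1)}. \tag{4}$$

We also use Lévy's extension of the Borel–Cantelli lemmas [21, §12.15]: almost surely on the event $N_i(T)\to\infty$,

$$N_i(T)\sim\sum_{t\le T}\phi_t^i(Q(t)). \tag{5}$$

### 1.2 *Survey of Annealing in Bandits*

Cesa-Bianchi, Gentile, Lugosi and Neu [7] studied (2) with sample means. They showed that monotone schedules are suboptimal, and obtained regret $O(K\log T/\Delta_2^2)$ from a schedule that knows both $\Delta_2$ and $T$. They attributed the difficulty to the rule's neglect of uncertainty, and proposed a separate, count-dependent temperature for each arm. Gupta et al. [11] obtained $O(K\log^{1+\alpha}T)$ by inserting phases of pure exploration. The logarithmic bound for $\epsilon$-greedy in [3] again needs the gap. Annealing has also been analysed for discrete stochastic optimization [18], for many-armed Bayesian bandits [17] and for Q-learning [19].

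Asymptotically optimal algorithms such as KL-UCB [9], and the Boltzmann-like rules of [4, 14], use play counts to select arms. Gore and Kalyanakrishnan [10] showed that optimal regret is impossible for an index computed from an arm's own history and only when that arm is played. Our estimates are of this local kind, but our selection also reads the clock and the leading estimate. We know of no earlier annealing rule with consistent estimates that attains (4).

Several ingredients come from elsewhere. The acceptance test in §4 is the threshold accepting of Dueck and Scheuer [8]. The criterion in §3 plays the role of Hajek's condition [12] in classical annealing. Sampling at rates inverse to a power of the estimated gap appears in [2, 5]. Averaging weights with column sums close to one were used by Jin et al. [15] to control the propagation of errors in Q-learning. In §2 we use that property to control large deviations.

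1.2.1 *Contributions and Outline* : The results are as follows.

1. An exponential moment bound for the whole trajectory of (1) (§2).
2. A sufficient condition on the cooling schedule for the best arm to be found in finite expected time, together with a converse (§3).
3. A deterministic annealing rule that attains the Lai–Robbins bound for every $K$, and a proof that monotone rules with stepsizes of order $1/n$ cannot do so (§4).
4. A blind deterministic schedule for (2) with an explicit logarithmic regret constant, and a proof that this constant is optimal for small gaps (§5).

Below, $C$ and $c$ are positive constants that may change from line to line. They may depend on the instance, the rule and any parameters already fixed.

## 2. AVERAGING WITH FORGETFUL STEPSIZES

Call the stepsizes *admissible* if, for some $\omega\in(1/2,1)$,

$$\alpha_1=1,\qquad 0\le\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\le1,\qquad\alpha_n=O(n^{-\omega}).$$

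Call them *forgetful* if in addition $1/\alpha_{n+1}-1/\alpha_n\to0$. Both $n^{-2/3}$ and $(1+\log n)/n$ are forgetful. The sequence $1/n$ is admissible but not forgetful.

Fix an arm and drop its label. For $n\ge1$,

$$Q_n=\sum_{m=1}^nw_{n,m}X_m,\qquad w_{n,m}=\alpha_m\prod_{l=m+1}^n(1-\alpha_l),\qquad\sum_{m=1}^nw_{n,m}=1.$$

Admissibility gives $\alpha_m(1-\alpha_{m+1})\le\alpha_{m+1}$. Hence $w_{n,m}$ is nondecreasing in $m$, and $\sum_mw_{n,m}^2\le\alpha_n$. By Hoeffding's inequality [13], which does not need identically distributed rewards,

$$P(|Q_n-EQ_n|>\epsilon)\le2e^{-2\epsilon^2/\alpha_n}\le2e^{-cn^\omega}. \tag{6}$$

In particular $Q_n\to\mu$ almost surely. We also record that

$$d(x,v)\ge d(x,u)+d(u,v)\qquad(0\le x\le u<v<1,\ u>0), \tag{7}$$

because $d(x,v)-d(x,u)$ is affine and decreasing in $x$.

The next lemma has the following motivation. An optimal rule plays an arm with estimate $x$, facing a leader at $y$, about $1/d(x,y)$ times per unit of $\log t$. Each such play therefore takes about $d(x,y)$ units of $\log t$. The variable $e^Z$ below then represents the time that an underestimated best arm needs to recover.

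***Lemma* 1** — *Let the stepsizes be forgetful and let $0<y<\mu$. Then $Z=\sum_{n\ge0}d_+(Q_n,y)$ satisfies $Ee^Z<\infty$.*

PROOF : We first bound the column sums $W_m=\sum_{n\ge m}w_{n,m}$. For $n\ge m$,

$$\frac{w_{n,m}}{\alpha_n}-\frac{w_{n+1,m}}{\alpha_{n+1}}=w_{n,m}\left(1-\frac1{\alpha_{n+1}}+\frac1{\alpha_n}\right).$$

The left side sums over $n\ge m$ to at most $1$, so $\limsup_mW_m\le1$. Monotonicity of the weights gives $W_m\le m'+W_{m'}$ for $m\le m'$, so every $W_m$ is finite.

Let $I(x)=d_+(x,\mu)$, a convex and continuous function on $[0,1]$. By (7) and uniform continuity, there is an $\eta>0$ such that $I(x')\ge d(x,y)+d(y,\mu)/2$ whenever $x\le y$ and $|x-x'|\le\eta$. Since $d(x,y)\le d(0,y)$ for $x\le y$, there is a $p>1$ with

$$I(x')\ge p^3d_+(x,y)\qquad\text{whenever }|x-x'|\le\eta. \tag{8}$$

Split the indices into blocks $((l-1)^2,l^2]$, $l\ge1$, and let $\bar X_l$ be the average reward in block $l$. Put $\tilde X_m=\bar X_l$ for $m$ in block $l$, and $\tilde Q_n=\sum_mw_{n,m}\tilde X_m$. The partial sums of $X_m-\tilde X_m$ vanish at the end of each block. Up to index $n$ they are therefore at most $2\lceil\sqrt n\rceil$ in absolute value. Summation by parts, with the monotonicity of the weights, gives

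$$|Q_n-\tilde Q_n|\le4\alpha_n\lceil\sqrt n\rceil\to0.$$

Let $Z_N=\sum_{n=0}^Nd_+(Q_n,y)$ and $Y_l=(2l-1)I(\bar X_l)$. Apply (8), then Jensen's inequality, and then $W_m\le p$ for large $m$:

$$Z_N\le C+p^{-3}\sum_{n=1}^NI(\tilde Q_n)\le C+p^{-3}\sum_{m=1}^NW_mI(\tilde X_m)\le C+p^{-2}\sum_{l=1}^{\lceil\sqrt N\rceil}Y_l.$$

The $Y_l$ are independent. The Chernoff bound $P(\bar X_l\le x)\le e^{-(2l-1)I(x)}$ of [13, Theorem 1] gives $P(Y_l>z)\le e^{-z}$. Hence

$$Ee^{pZ_N}\le C(1-1/p)^{-\lceil\sqrt N\rceil}.$$

Almost surely, either $Z=0$, or $Z=Z_N$ for the last $N$ with $Q_N<y$. Hölder's inequality and (6) now give

$$Ee^Z\le1+\sum_{N\ge1}\left(Ee^{pZ_N}\right)^{1/p}P(Q_N<y)^{1-1/p}\le1+C\sum_{N\ge1}e^{C\sqrt N-cN^\omega}.$$

The series converges because $\omega>1/2$. □

For the sample mean, every column sum $W_m$ is infinite. We show in §4.1 that this difference affects the regret.

## 3. A CRITERION FOR COOLING SCHEDULES

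Divide time into consecutive *cycles* $\mathcal C_2,\mathcal C_3,\dots$, where $\mathcal C_j$ consists of $j!$ *rounds* of $K$ steps each. Cycle $J$ ends at a step $T_J\le2K\,J!$. If $T\in\mathcal C_J$ and $T\to\infty$, then

$$\log(J-1)!\sim\log J!\sim\log T,\qquad J=o(\log T). \tag{9}$$

For $x\le u$, define

$$\psi_t^i(x,u)=\inf\{\phi_t^i(q):q_i\ge x,\ \max_lq_l\le u\}.$$

Consider the following conditions, each required for every arm $i$.

**(A)** Every round has a step at which, whatever the estimates, the rule plays either arm $i$ or a leader with probability at least $1/K$.

**(B)** For all $0<u<v<1$ there are $p>1$ and $j_0$ such that, for all $j\ge j_0$ and $x\in[0,u]$,

$$\prod_{t\in\mathcal C_j}\left[1-\psi_t^i(x,u)\left(1-e^{-d(x,v)}\right)\right]\le j^{-p}.$$

***Theorem* 1** — *Let an annealing rule satisfy (A) and (B) and use forgetful stepsizes. Let $0<\epsilon<\Delta_2/4$. Call a step inaccurate if the estimate of arm $1$, or that of the arm played, differs from its mean by more than $\epsilon$. Then the expected number of inaccurate steps is finite.*

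PROOF : Draw all the rewards $X_{i,n}$ in advance. Let $L_i\ge1$ be the least integer such that $|Q_{i,n}-\mu_i|\le\epsilon$ for all $n\ge L_i$, and put $L=\sum_iL_i$. By (6),

$$P(L>r)\le Ce^{-cr^\omega}. \tag{10}$$

Call the first $L_i$ plays of arm $i$ *early*. Let $\tau$ be the step of the $L_1$-th play of arm $1$. There are at most $\tau+L$ inaccurate steps, so it suffices to show that $E\tau<\infty$.

Put $u=\mu_2+2\epsilon$, $v=\mu_2+3\epsilon$ and $y=\mu_2+4\epsilon<\mu_1$. Let $Z$ be the variable of Lemma 1 for arm $1$ and this $y$. By (7) and uniform continuity, we can choose $\eta\in(0,\epsilon]$ such that

$$d(x',y)\ge d(x,v)\qquad\text{for }x,x'\in[0,u]\text{ with }|x-x'|\le2\eta. \tag{11}$$

Call a cycle *calm* if, at each of its steps, $Q^*(t)\le u$ and $Q_1(t)$ is within $\eta$ of its value at the start of the cycle. Take $p$ and $j_0$ from (B), and choose $\delta>0$ with $p(1-\delta)>1$. Let $\mathcal E_J$ be the event that at most $\delta J$ of the cycles $2,\dots,J$ fail to be calm.

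*Many calm cycles are unlikely.* Let $\xi_j$ be the sum of $d_+(Q_1(t),y)$ over the steps of $\mathcal C_j$ at which arm $1$ is played. Then $\sum_j\xi_j\le Z$.

Condition on all the rewards and on the plays before $\mathcal C_j$. This leaves the selection probabilities unchanged. Put $x=(Q_1-\eta)_+$, with $Q_1$ taken at the start of the cycle. We may assume that $x\le u$, since otherwise the cycle is not calm.

At a step where the two requirements for calmness hold, arm $1$ is played with probability at least $\psi_t^1(x,u)$. By (11), such a play adds at least $d(x,v)$ to $\xi_j$. Taking conditional expectations from the last step of the cycle back to the first, and using (B), we obtain

$$E\left[e^{-\xi_j}\mathbf 1\{\mathcal C_j\text{ calm}\}\mid\text{rewards, earlier plays}\right]\le j^{-p}.$$

Consequently

$$M_J=\prod_{j=j_0}^J\tfrac12\left(j^pe^{-\xi_j}\mathbf 1\{\mathcal C_j\text{ calm}\}+\mathbf 1\{\mathcal C_j\text{ not calm}\}\right)$$

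has conditional mean at most $1$ given the rewards. On $\mathcal E_J$ we have $M_J\ge c\,2^{-J}e^{-Z}(J!/J^{\delta J})^p$. Apply Markov's inequality conditionally on the rewards, and then Lemma 1:

$$P(\mathcal E_J)\le C\,2^J\left(J^{\delta J}/J!\right)^pEe^Z=(J!)^{-p(1-\delta)+o(1)}. \tag{12}$$

*Before $\tau$, most cycles are calm.* Suppose that $\tau>T_J$. We claim that a cycle $\mathcal C_j$ with $j\le J$ is calm if it has both of these properties:

(i) its early plays move the estimates by at most $\eta$ in total;

(ii) it contains more than $L$ plays of arm $1$ or of a current leader.

All plays of arm $1$ in the cycle are early, so (i) controls $Q_1$. One of the plays in (ii) is not early. It is therefore a play of a suboptimal leader, and $Q^*\le\mu_2+\epsilon$ at that step. Any play in the cycle that is not early changes an estimate from one value at most $\mu_2+\epsilon$ to another, and so leaves $\max(Q^*,\mu_2+\epsilon)$ unchanged. By (i), $Q^*\le\mu_2+\epsilon+\eta\le u$ throughout the cycle. This proves the claim.

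All early plays together move the estimates by at most $\sum_i\sum_{n\le L_i}\alpha_n\le CL^{1-\omega}$. Put $r_J=c_0J^{1/(1-\omega)}$, with $c_0$ so small that (i) fails for at most $\delta J/2$ cycles when $L\le r_J$.

If $\tau>T_J$ and $\mathcal E_J$ fails, it follows that either $L>r_J$, or some cycle with $\delta J/2<j\le J$ has at most $r_J$ plays of arm $1$ or of a leader. By (A), the number of such plays in $\mathcal C_j$ dominates a binomial variable with parameters $j!$ and $1/K$. For large $J$, (10) and the Chernoff bound give

$$P(\tau>T_J,\ \mathcal E_J^c)\le C\exp\left(-cJ^{\omega/(1-\omega)}\right)+J\exp\left(-\frac{\lceil\delta J/2\rceil!}{8K}\right).$$

This is $o((J!)^{-2})$, since $\omega/(1-\omega)>1$. Together with (12), it shows that $P(\tau>T_J)\le(J!)^{-p'}$ for some $p'>1$ and all large $J$. Therefore $E\tau\le T_2+\sum_{J\ge2}T_{J+1}P(\tau>T_J)<\infty$. □

Call a rule *monotone* if, for all $i$, $t$ and $x<u$,

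$$\phi_t^i(q)\le\psi_t^i(x,u)\qquad\text{whenever }q_i\le x\text{ and }q_l\ge u\text{ for all }l\ne i.$$

This holds if $\phi_t^i$ is nondecreasing in $q_i$ and nonincreasing in the other estimates, as it is for (2) and for $\epsilon$-greedy. For monotone rules, the time-averaged form of (B) is necessary.

***Theorem* 2** — *A uniformly good monotone annealing rule with admissible stepsizes satisfies, for every arm $i$ and all $0<x<u<v<1$,*

$$\prod_{t\le T}\left[1-\psi_t^i(x,u)\left(1-e^{-d(x,v)}\right)\right]\le T^{-1+o(1)}.$$

PROOF : Take a Bernoulli instance in which arm $i$ has mean $v'\in(u,v)$ and the other means lie in $(u,v')$. Write $D=d(x,v)$, and choose $x'\in(0,x)$ with $d(x',v')<D$.

With positive probability, $Q_{l,n}\ge u$ for all $n$ and all $l\ne i$. Indeed, (6) handles all sufficiently large $n$, and setting the preceding rewards to $1$ can only raise the estimates.

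In the same way, if arm $i$ had mean $x'$, then $Q_{i,n}\le x$ would hold for all $n\ge1$ with positive probability. By the strong law, the probability remains positive, for $C$ large enough, if we also require the log-likelihood ratio of $x'$ to $v'$ after $n$ rewards to be at most $C+nD$ for all $n$. Under the true mean $v'$, therefore,

$$P(Q_{i,n}\le x\text{ for }1\le n\le N)\ge ce^{-ND}\qquad(N\ge1).$$

Realize the rule with independent uniform variables $U_t$, so that arm $i$ is played when $U_t<\phi_t^i(Q(t))$. Let $N=\#\{t\le T:U_t<\psi_t^i(x,u)\}$, which is independent of the rewards. If the other estimates never fall below $u$, and $Q_{i,n}\le x$ for $1\le n\le N+1$, then monotonicity gives $N_i(T)\le N+1$. Hence, for large $T$,

$$R_T\ge cE\left[(T-N-1)_+e^{-ND}\right]\ge cT\left(Ee^{-ND}-e^{-DT/2}\right).$$

The product in the statement equals $Ee^{-ND}$, and $R_T\le T^{o(1)}$. □

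## 4. OPTIMAL-REGRET THRESHOLD ANNEALING

The proposed algorithm cools within each cycle and reheats at the start of the next. Number the rounds of $\mathcal C_j$ by $m=0,\dots,j!-1$. In each round the $K$ arms are proposed in turn, one per step. The proposed arm $i$ is played if

$$d(Q_i(t),Q^*(t))\le\frac{\log j}{m}. \tag{13}$$

Otherwise the leader with the smallest label is played. Every proposal is accepted when $m=0$. The rule is deterministic and monotone, and its schedule has no parameter to tune.

***Theorem* 3** — *With forgetful stepsizes, the rule (13) satisfies (4) for all reward laws on $[0,1]$ with means in $(0,1)$. In particular, it attains the Lai–Robbins bound.*

PROOF : When arm $i$ is proposed, either it or a leader is played, so (A) holds.

For (B), fix $u<v$. By (7) there is a $p>1$ with $d(x,v)\ge p\,d(x,u)$ for all $x\in[0,u]$. If $q_i\ge x$ and $\max_lq_l\le u$, the left side of (13) is at most $d(x,u)$. Hence $\psi_t^i(x,u)=1$ when arm $i$ is proposed in a round $m\le p\log j/d(x,v)$. Since $d(x,v)\ge d(u,v)>0$, the cycle contains all these rounds for large $j$, uniformly in $x$. There are at least $p\log j/d(x,v)$ of them, and each contributes a factor $e^{-d(x,v)}$. This proves (B).

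Let $0<\epsilon<\Delta_2/4$. Suppose that an arm $i\ne1$ is played at a step that is not inaccurate. Then $Q_i\le\mu_i+\epsilon<\mu_1-\epsilon\le Q^*$. The arm is not a leader, so it was proposed and passed (13). This forces $m\le\log j/d(\mu_i+\epsilon,\mu_1-\epsilon)$. For $T\in\mathcal C_J$, Theorem 1 now gives

$$EN_i(T)\le C+J+\frac{\log J!}{d(\mu_i+\epsilon,\mu_1-\epsilon)}.$$

Apply (9) and let $\epsilon\to0$. □

### 4.1 *Forgetting Is Necessary*

The next theorem allows arbitrary dependence of the rule on time. It covers the sample mean, and also stepsizes of order $A/n$ with $A$ as large as one likes.

***Theorem* 4** — *Let $K=2$, and let the stepsizes be admissible with $\alpha_n\le A/n$ for some $A$. Then no monotone annealing rule attains the Lai–Robbins bound.*

PROOF : Suppose that one does. On the Bernoulli instance $(\mu_1,\mu_2)=(y,x)$ with $x<y$, (3) and (4) imply that $N_2(T)/\log T\to1/d(x,y)$ in probability. Both estimates converge almost surely.

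On the instance $(y+\eta,x-\eta)$, eventually $\phi_t^2(Q(t))\le\psi_t^2(x,y)$. On the instance $(y-\eta,x+\eta)$, eventually the reverse inequality holds. Using (5) and letting $\eta\to0$, we get

$$\sum_{t\le T}\psi_t^2(x,y)\sim\frac{\log T}{d(x,y)}\qquad(0<x<y<1). \tag{14}$$

Fix $0<x_1<x<y<1$. For the moment put $a_1=1/d(x_1,y)$, $a_2=1/d(x,y)$ and $y'=y$. If $x_2\in(x,y)$ is close enough to $x$, then

$$x_2-(x_2-x_1)e^{-Aa_2/a_1}<x,\qquad a_1d(x_1,y')+a_2d(x_2,y')<2. \tag{15}$$

Increase $a_1$, $a_2$ and $y'$ slightly, keeping (15). Then choose $y''\in(x,y)$ with $a_2d(x,y'')>1$. Put $n_1=\lfloor a_1\log T\rfloor$ and $n_2=\lfloor a_2\log T\rfloor$.

Define a law $\tilde P$ on independent Bernoulli rewards as follows. Arm $1$ has mean $y$. The first $n_1$ rewards of arm $2$ have mean $x_1$, and its later rewards have mean $x_2$. For large $T$ and $1\le n\le n_1+n_2$,

$$\tilde EQ_{2,n}\le x_2-(x_2-x_1)(1-A/n_1)^{n_2}\le x-c.$$

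Realize the rule so that arm $2$ is played when $U_t<\phi_t^2(Q(t))$. Each of the following events has $\tilde P$-probability tending to one.

(a) $\sqrt{\log T}<N_2(T)<n_1$. This event has the same probability as on the instance $(y,x_1)$.

(b) $Q_{1,n}\ge y''$ for all $n>\sqrt{\log T}$, and $Q_{2,n}\le x$ for $\sqrt{\log T}<n\le n_1+n_2$. This follows from (6).

(c) Fewer than $n_2$ steps $t\in(T,T^2]$ have $U_t<\psi_t^2(x,y'')$. This follows from (14) and Chebyshev's inequality.

Assume all three. After step $T$, and as long as $N_2\le n_1+n_2$, monotonicity allows arm $2$ to be played only at the steps counted in (c). Hence $N_2(T^2)<n_1+n_2$.

This last event depends on the rewards of arm $2$ only through the first $n_1+n_2$. Compare $\tilde P$ on these rewards with the instance $(y,y')$, in which arm $2$ is best. By (15) and the law of large numbers, there is a $b<2$ such that the log-likelihood ratio is at most $b\log T$ with $\tilde P$-probability tending to one.

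On the instance $(y,y')$, the event $N_2(T^2)<n_1+n_2$ therefore has probability at least $T^{-b}/2$ for large $T$. Thus $R_{T^2}\ge cT^{2-b}$, which contradicts (4). □

Theorems 3 and 4 give a dichotomy for two arms. Suppose that the stepsizes are admissible and that $1/\alpha_{n+1}-1/\alpha_n$ converges. Then some monotone annealing rule attains the Lai–Robbins bound if and only if $n\alpha_n\to\infty$.

## 5. BLIND BOLTZMANN EXPLORATION

We return to the rule (2). Define

$$h(z)=\frac1{1+(K-1)e^z},\qquad\ell_K=\int_0^\infty zh(z)\,dz,\qquad F(\Delta)=\int_0^\infty\log\left(\sum_{i=1}^Ke^{-\beta\Delta_i}\right)d\beta.$$

Here $\ell_2=\pi^2/12$, and $\ell_K\sim1/K$ as $K\to\infty$. Number the *steps* of $\mathcal C_j$ by $m=0,\dots,Kj!-1$. At step $m$ use

$$\beta_t=b\left(\frac m{\log j}\right),\qquad b(z)=2\sqrt{\ell_K\,(z-K)_+}. \tag{16}$$

This schedule is deterministic, is common to all arms, and depends only on $K$. For nonnegative $f$, a change of variables gives

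$$\int_0^\infty f(b(z))\,dz=Kf(0)+\frac1{2\ell_K}\int_0^\infty\beta f(\beta)\,d\beta. \tag{17}$$

***Theorem* 5** — *With forgetful stepsizes and the schedule (16), Boltzmann exploration satisfies, on every instance,*

$$\lim_{T\to\infty}\frac{R_T}{\log T}=\frac{F(\Delta)}{2\ell_K}+\sum_i\Delta_i.$$

*For two arms the limit is $1/(2\Delta_2)+\Delta_2$.*

PROOF : A leader always has probability at least $1/K$, so (A) holds.

For (B), put $D=v-x\in[v-u,1]$ and $\lambda=1-(v-u)\in(0,1)$. Then $u-x\le\lambda D$, so $\psi_t^i(x,u)\ge h(\lambda D\beta_t)$. The function $h(\lambda Db(z))$ is nonincreasing in $z$. Comparing the sum with an integral and using (17), we obtain, uniformly in $x$,

$$\sum_{t\in\mathcal C_j}\psi_t^i(x,u)\ge\left(1+\frac1{2\lambda^2D^2}-o(1)\right)\log j.$$

Pinsker's inequality $d(x,v)\ge2D^2$ gives $1-e^{-d(x,v)}\ge2D^2/(1+2D^2)$. Moreover,

$$\left(1+\frac1{2\lambda^2D^2}\right)\frac{2D^2}{1+2D^2}=\frac{2D^2+\lambda^{-2}}{2D^2+1}\ge\frac{2+\lambda^{-2}}3>1.$$

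Since $1-a\le e^{-a}$, condition (B) follows.

Fix $i\ne1$. A play of arm $i$ with $Q_1-Q_i<\Delta_i/2$ is an inaccurate step. By Theorem 1,

$$EN_i(T)=O(1)+\sum_{t\le T}e_t,\qquad e_t=E\left[s_i(\beta_tQ(t))\mathbf 1\{Q_1(t)-Q_i(t)\ge\Delta_i/2\}\right].$$

Every cycle begins with $\beta_t=0$. Each arm is therefore played infinitely often, and $Q(t)\to\mu$ almost surely.

Let $t(j,z)$ be step number $\lfloor z\log j\rfloor$ of $\mathcal C_j$, and set $e_{t(j,z)}=0$ if there is no such step. Then $e_{t(j,z)}\to s_i(b(z)\mu)$ as $j\to\infty$. For $j\ge3$ it is bounded by the integrable function $e^{-b(z-1)\Delta_i/2}$. Dominated convergence and (17) give

$$\frac1{\log j}\sum_{t\in\mathcal C_j}e_t=\int_0^\infty e_{t(j,z)}\,dz\to1+\frac1{2\ell_K}\int_0^\infty\beta s_i(\beta\mu)\,d\beta.$$

By (9), $EN_i(T)/\log T$ has the same limit. Finally,

$$\sum_i\Delta_is_i(\beta\mu)=-\frac d{d\beta}\log\sum_ie^{-\beta\Delta_i},$$

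so integration by parts yields

$$\int_0^\infty\beta\sum_i\Delta_is_i(\beta\mu)\,d\beta=F(\Delta). \tag{18}$$

Multiplying the limits by $\Delta_i$ and summing proves the theorem. □

### 5.1 *Optimality over All Schedules*

The lower bound covers a wider class. The $\beta_t\in[0,\infty]$ may be deterministic, or random and independent of each other and of the rewards. The value $\infty$ denotes greedy play. This includes $\epsilon$-greedy and any mixture of (2) with uniform exploration. The estimate of an arm may be any function of its own rewards that converges almost surely to its mean.

Fix a gap profile $\Delta$, with $\Delta_1=0$ and the other entries positive. For small $x>0$, let $\mu^x$ be the Bernoulli instance with means $1/2-x\Delta_i$. On this instance the limit in Theorem 5 is $F(\Delta)/(2\ell_Kx)+O(x)$.

***Theorem* 6** — *Let a rule of this class be uniformly good. Suppose that $\limsup_TR_T/\log T\le\Gamma/x$ on $\mu^x$ for all sufficiently small $x$. Then*

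$$\Gamma\ge\frac{F(\Delta)}{2\ell_K}.$$

PROOF : By (3), all estimates converge almost surely on every Bernoulli instance. Let $\nu_T$ be the restriction to $[0,\infty)$ of the measure $(\log T)^{-1}\sum_{t\le T}P(\beta_t\in\cdot)$. It does not depend on the instance.

First take the means $1/2$ for arm $1$, $1/2-\eta$ for arms $2,\dots,K-1$, and $1/2-x-2\eta$ for arm $K$. Eventually the estimate of arm $K$ trails every other estimate by at least $x$. From then on it is played with conditional probability at most $Eh(x\beta_t)$. Using (3) and (5), and letting $\eta\to0$, we find

$$\liminf_T\int h(x\beta)\,\nu_T(d\beta)\ge\frac1{d(1/2-x,1/2)}. \tag{19}$$

Next fix $\eta>0$ and put $g(z)=e^{-2\eta z}\sum_i\Delta_is_i(-z\Delta)$. On $\mu^x$, all estimates are within $\eta x$ of their means with probability tending to one. On that event $s_i(\beta Q(t))\ge e^{-2\eta x\beta}s_i(\beta\mu^x)$ for all finite $\beta$. As $\beta_t$ is independent of $Q(t)$, the regret of step $t$ is at least $(1-o(1))\,x\,Eg(x\beta_t)$. Hence, for small $x$,

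$$\limsup_T\int g(x\beta)\,\nu_T(d\beta)\le\frac\Gamma{x^2}. \tag{20}$$

Since $g(z)\ge ce^{-Cz}$, (20) shows that $\int e^{-a\beta}\nu_T(d\beta)$ stays bounded for every $a>0$. A subsequence of $\nu_T$ therefore converges vaguely to a locally finite measure $\nu$. Because $h(z)\le e^{-z}$, the integrals in (19) converge along this subsequence. The bound (20) passes to the limit because $g$ is continuous and nonnegative. As $d(1/2-x,1/2)\sim2x^2$, there is an $x_0\in(0,1)$ such that, for $0<x\le x_0$,

$$\int h(x\beta)\,\nu(d\beta)\ge\frac1{2(1+\eta)x^2},\qquad\int g(x\beta)\,\nu(d\beta)\le\frac\Gamma{x^2}. \tag{21}$$

We now average (21) over scales. Fix $B>0$ and $r\in(0,1)$. For $\beta>B$, the substitution $z=x\beta$ gives

$$\int_0^{x_0}x^{1+r}h(x\beta)\,dx\le\rho(r,B)\int_0^{x_0}x^{1+r}g(x\beta)\,dx,\qquad\rho(r,B)=\frac{\int_0^\infty z^{1+r}h(z)\,dz}{\int_0^{Bx_0}z^{1+r}g(z)\,dz}.$$

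For $\beta\le B$ the left side is at most $1$. Integrating against $\nu$ and using (21), we get

$$\frac{x_0^r}{2(1+\eta)r}\le\nu([0,B])+\rho(r,B)\,\frac{\Gamma x_0^r}r.$$

Multiply by $r$, let $r\to0$, and then let $B\to\infty$. This yields

$$\Gamma\ge\frac1{2(1+\eta)\ell_K}\int_0^\infty zg(z)\,dz.$$

As $\eta\to0$, the integral increases to $F(\Delta)$ by (18). □

Thus the single schedule (16) is optimal in this limit for every gap profile at once. The corresponding Lai–Robbins coefficient is $\sum_{i>1}1/(2\Delta_i)$, so the exact loss of Boltzmann exploration is the factor

$$\frac{F(\Delta)}{\ell_K\sum_{i>1}1/\Delta_i}.$$

For $K=2$ this factor is $1$. For $K\ge3$ it exceeds $1$, by (18) and the inequality $s_i(\beta\mu)>h(\beta\Delta_i)$ for $\beta>0$. For equal gaps it is asymptotic to $\frac12\log^2K$.

Its supremum over profiles is $\pi^2/(12\ell_K)\sim\pi^2K/12$. The upper bound follows from $\log(1+\sum a_i)\le\sum\log(1+a_i)$, and it is approached when one gap is much smaller than the others. By Theorem 3, this loss is specific to the form (2): a fixed schedule alone does not cause it.

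## 6. CONCLUSIONS AND FUTURE DIRECTIONS

A bandit algorithm can attain the Lai–Robbins bound while selecting arms from point estimates and a blind temperature schedule. The averaging stepsize decides whether this is possible: forgetful stepsizes suffice, while stepsizes of order $1/n$ fail for every monotone two-armed rule. For Boltzmann exploration, the same criterion gives an explicit schedule whose small-gap regret is optimal.

The results are asymptotic. The proof of Theorem 1 does not give an additive constant that is polynomial in $1/\Delta_2$, and we make no claim about short horizons. The trade-off between this constant and the rate of forgetting remains open. Theorem 6 does not determine the best Boltzmann schedule at a fixed gap, and it does not cover the importance-weighted estimates of [1]. It would also be of interest to extend the criterion of §3 to contextual bandits and to finite-horizon Markov decision processes.
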